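# Certifying Shapley Values from Two Measurements by Reversing the Order

Claude

*Autonomous unpublished manuscript*

## Abstract

A client in a federated round can measure what its update gains alone and what is lost when that update is left out. A recent paper proves that, for smooth utilities, the midpoint of these two numbers lies within an explicit cubic bound of the client's Shapley value, and that no rule with the same information achieves a better order. We give simpler proofs of both statements at full strength. Reversing a random joining order expresses the midpoint's error as the mean of one third difference, taken along the client, its predecessors, and its successors. The bound and the leading error term are both read off from this formula. The lower bound needs one pair, one triple, and an exchange of two clients' updates.

## 1 Introduction

Secure aggregation hides individual updates from the server in federated learning (Bonawitz et al., 2017). It therefore also hides most of the coalition models needed to compute the Shapley value (Shapley, 1953). Each client can still evaluate its standalone gain and its removal loss, and the Fair-Private score is built from their midpoint (Jaramillo Velez et al., 2026).

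Anonymous (2026), which we call the *source paper*, determines how accurate this midpoint is. Its Theorem 7 bounds the error by a cubic term in the update size and finds the leading coefficient. Its Theorem 8 shows that the cubic order is optimal. We take this pair as its main theorem, since its certificates and experiments rest on the cubic bound.

The original upper bound passes through the multilinear extension of the game and a quadrature remainder. The leading coefficient requires a second argument, and the lower bound glues two polynomials together in dimension $2n$. *Can these results be read directly from the definition of Shapley as an average over orderings?*

**Our contribution.** We show that they can. The theorems are those of the source paper, and our contribution is their proofs.

- We obtain the cubic bound and the leading coefficient from a single identity. The only probability computed is that a given one of three clients stands in the middle (Thm. 1).
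- We obtain the lower bound by exchanging two updates under a utility with two nonlinear monomials (Thm. 2).

Two supplements are not needed for these proofs. The identity yields a further certificate that benefits from cancellation between updates (Cor. 3). We also give a constructive proof of the source paper's other principal result, its description of the Shapley vectors of positive 3-additive games with a given observation (Thm. 4).

## 2 Related work

**Error of the midpoint.** The source paper treats the midpoint as the trapezoidal rule for the integral of Owen (1972). Its proofs of Thms. 1 and 2 are the only earlier ones we know. Uribarri & Matakos (2026, Thm. 4) use the same integral to express the errors of a family of rules, including the midpoint, as sums over interactions of all higher orders. Estimating that sum term by term does not give Thm. 1, because the triples alone use up the entire bound. Mao & Liu (2026) bound derivative-based Shapley estimators by Taylor remainders, and Guo et al. (2026) use solo and removal measurements to bound Shapley values in coverage games.

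**Reversed orderings.** Pairing an ordering with its reverse, or a coalition with its complement, is an established variance-reduction device (Covert & Lee, 2021; Mitchell et al., 2022). Mayer & Wüthrich (2025, Prop. 3.1) prove that one ordering and its reverse recover Shapley when interactions are at most pairwise, an observation they attribute to Lundberg's SHAP manual. We borrow this pairing and use it to compute the midpoint's error in an arbitrary game.

**Ingredients we retain.** The integral formula for a third difference is standard. The source paper applies it to three single clients, whereas we apply it to three blocks. Our lower bound keeps that paper's devices of writing a pair effect as a cubic monomial, adding a linear term, and finishing with the two-point triangle inequality. Its Fig. 1 already contains clients with equal measurements and unequal Shapley values. Our addition is that exchanging the updates of two such clients produces the second round with no further construction. App. C compares the proofs step by step.

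## 3 Preliminaries and Problem Setup

**Federated round.** The clients are $\mathcal N=\{1,\dots,n\}$. A round has a checkpoint $\theta\in\mathbb R^d$, a utility $F:\mathbb R^d\to\mathbb R$, public weights $q_i$, and a profile of updates $U_i$. Put $z_i=q_iU_i$ and $z_S=\sum_{i\in S}z_i$. At scale $\varepsilon$, the round induces the game

$$v_\varepsilon(S)=F(\theta+\varepsilon z_S)-F(\theta),\qquad S\subseteq\mathcal N .$$

We fix any norm on $\mathbb R^d$. The operator norm of a trilinear form is its largest absolute value on three unit vectors.

**Shapley value.** Order the clients uniformly at random. For a fixed client $i$, let $A$ be the set of clients before $i$ and $B$ the set after it. The Shapley value of $i$ in a game $v$ is

$$\phi_i(v)=\mathbb E\big[v(A\cup\{i\})-v(A)\big]. \tag{1}$$

**Observation and midpoint.** The *endpoint observation* consists of $V=v(\mathcal N)$ and, for every client, the two numbers

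$$s_i=v(\{i\}),\qquad m_i=v(\mathcal N)-v(\mathcal N\setminus\{i\}).$$

The *midpoint* is $\Psi_i=(s_i+m_i)/2$. The *augmented observation* also includes $\theta$, $F$, the weights, and the released aggregate $\varepsilon z_{\mathcal N}$.

**Dividends.** Every game with $v(\varnothing)=0$ has a unique expansion $v(S)=\sum_{\varnothing\ne T\subseteq S}d(T)$, found by induction on $|S|$ (Harsanyi, 1963). The game is *positive* if all dividends $d(T)$ are nonnegative, and *3-additive* if they vanish for $|T|>3$. In (1), client $i$ collects $d(T)$ exactly when it is the last member of $T$ to arrive. Hence

$$s_i=d(\{i\}),\qquad m_i=\sum_{T\ni i}d(T),\qquad \phi_i=\sum_{T\ni i}\frac{d(T)}{|T|}. \tag{2}$$

The upper bound does not use dividends.

## 4 The Cubic Rate from Two Symmetries

We obtain the upper bound by reversing the joining order (Sec. 4.1) and the lower bound by exchanging two clients (Sec. 4.2). We then record the additional certificate (Sec. 4.3).

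### 4.1 Reversal gives the cubic bound

Write $g(S)=v(S\cup\{i\})-v(S)$. The midpoint reads $g$ at $\varnothing$ and at $A\cup B$. Shapley reads it at $A$ or, after reversing the order, at $B$. Twice the error is therefore the mean of

$$g(A\cup B)-g(A)-g(B)+g(\varnothing).$$

This is a third difference of $F$ along $\varepsilon z_i$, $\varepsilon z_A$ and $\varepsilon z_B$. Only three directions occur, however many clients there are.

**Theorem 1** (Anonymous, 2026, Thm. 7). *Let $\varepsilon_0>0$, and let $K$ be a compact convex set containing $\theta+\varepsilon z_S$ for all $S\subseteq\mathcal N$ and $0\le\varepsilon\le\varepsilon_0$. Assume that $F$ is $C^3$ on a neighborhood of $K$. Put $L=\sup_K\|D^3F\|_{\mathrm{op}}$, and let $a_j\ge\|z_j\|$ for all $j$. Then, for every client $i$ and every $0\le\varepsilon\le\varepsilon_0$,*

$$|\Psi_i(v_\varepsilon)-\phi_i(v_\varepsilon)|\le\frac{L\varepsilon^3}{6}\,a_i\sum_{\substack{j<k\\ j,k\ne i}}a_ja_k. \tag{3}$$

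*As $\varepsilon\to0$,*

$$\Psi_i(v_\varepsilon)-\phi_i(v_\varepsilon)=\frac{\varepsilon^3}{6}\sum_{\substack{j<k\\ j,k\ne i}}D^3F(\theta)[z_i,z_j,z_k]+o(\varepsilon^3). \tag{4}$$

*If $DF(\theta)[z_j]\neq0$ for some $j$, then $\|\Psi(v_\varepsilon)-\phi(v_\varepsilon)\|_1/\|\phi(v_\varepsilon)\|_1=O(\varepsilon^2)$.*

App. A.1 contains the whole proof. It explains the constant $1/6$ as the product of $1/2$, from the midpoint, and $1/3$, the probability that $i$ stands between $j$ and $k$.

### 4.2 An exchange gives optimality

Suppose two clients have equal measurements and unequal Shapley values. Exchanging their weighted updates preserves the aggregate and all measurements, but it exchanges their Shapley values.

**Example.** Give dividend one to the pair $\{1,3\}$ and to the triple $\{2,3,4\}$. Clients 1 and 2 both have standalone gain $0$ and removal loss $1$. Their Shapley values are $1/2$ and $1/3$.

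**Theorem 2** (Anonymous, 2026, Thm. 8). *Let $n\ge4$ and let the weights $q_i$ be positive. There are a checkpoint, a polynomial utility of degree three, and two fixed update profiles with the following properties. For each profile, the vector $(DF(\theta)[z_i])_i$ is nonzero. For every $0<\varepsilon\le1$, the induced games $v_\varepsilon,w_\varepsilon$ are positive and 3-additive and have the same augmented observation. Any estimate $Y$ computed from this observation, the scale, and independent randomness satisfies*

$$\max_{h\in\{v_\varepsilon,w_\varepsilon\}}\mathbb E\|Y-\phi(h)\|_1\ge\frac{\varepsilon^3}{6},\qquad
\max_{h\in\{v_\varepsilon,w_\varepsilon\}}\frac{\mathbb E\|Y-\phi(h)\|_1}{\|\phi(h)\|_1}\ge\frac{\varepsilon^2}{6(n+2)}.$$

The proof is in App. A.2. The source paper states the first bound with $1/12$. The difference is immaterial, since the utility can be rescaled. At $\varepsilon=1$, the theorem also recovers that paper's non-identification result (its Thm. 3).

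### 4.3 A certificate that uses the aggregate

Our proof keeps the updates within each block added together, so it can take advantage of cancellation among them.

**Corollary 3.** *Under the hypotheses of Thm. 1, if the norm is Euclidean, then*

$$|\Psi_i(v_\varepsilon)-\phi_i(v_\varepsilon)|\le\frac{L\varepsilon^3}{12}\,a_i\Big(2\|z_{\mathcal N}-z_i\|^2+\sum_{j\ne i}a_j^2\Big).$$

See App. A.3 for the proof. Given $L$ and the caps $a_j$, client $i$ can evaluate this bound from the released aggregate and its own update. For $n\ge3$ orthogonal weighted updates with a common norm equal to their caps, it is $3/(n-2)$ times the bound (3). For aligned updates at their caps, (3) is better, so one should use the smaller of the two.

## 5 Constructing the Compatible Positive 3-Additive Games

We now drop smoothness and ask which Shapley vectors a positive 3-additive game with a given endpoint observation can have. From the observation, compute

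$$r_i=m_i-s_i,\qquad R=\sum_ir_i,\qquad J=V-\sum_is_i,\qquad P=3J-R,\qquad H=R-2J,$$

and put $\ell_i=\max\{0,r_i-P\}$ and $u_i=\min\{H,r_i\}$.

**Theorem 4** (Anonymous, 2026, Thm. 6). *Let $n\ge3$. Some positive 3-additive game has the given observation exactly when $P,H\ge0$, every client has $s_i\ge0$ and $\ell_i\le u_i$, and $\sum_i\ell_i\le3H\le\sum_iu_i$. In that case, the Shapley vectors of these games are precisely the vectors $\Psi-t/6$ with*

$$\ell_i\le t_i\le u_i\quad\text{for all } i,\qquad \sum_it_i=3H. \tag{5}$$

App. B gives the proof. The counting is the source paper's, and the simplification here is limited to one step. We replace its argument about the vertices of a polytope by the systematic sampling construction of Madow (1949), which produces the dividends explicitly.

## 6 Conclusion

The midpoint's error is half the expected three-way interaction between a client, its predecessors, and its successors. This gives the cubic bound and its leading term together. The order cannot be improved, because a client in a pair and a client in a triple can trade updates without changing what the scorer sees. **Limitations.** The certificates concern one round and require a bound on the third derivative. We have not measured the benefit of Cor. 3 on trained models.

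## A Proofs of the Smooth Bounds

The proofs of the two theorems use only Sec. 3 and elementary calculus.

### A.1 The upper bound and the leading term

*Proof of Theorem 1.* Fix $i$ and put $g(S)=v_\varepsilon(S\cup\{i\})-v_\varepsilon(S)$. Reversing the ordering exchanges $A$ and $B$, so $\phi_i=\mathbb E\,g(A)=\mathbb E\,g(B)$. Since $s_i=g(\varnothing)$ and $m_i=g(A\cup B)$,

$$\Psi_i-\phi_i=\tfrac12\,\mathbb E\big[g(A\cup B)-g(A)-g(B)+g(\varnothing)\big].$$

For $t\in[0,1]^3$, let $p(t)=\theta+\varepsilon(t_1z_i+t_2z_A+t_3z_B)$. The sets $\{i\},A,B$ are disjoint, so $p$ maps the corners of the cube to coalition models, and hence the whole cube into $K$. The bracket is the alternating sum of $F\circ p$ over the eight corners, with a plus sign at $(1,1,1)$. Applying the fundamental theorem of calculus in each coordinate gives

$$\Psi_i-\phi_i=\frac{\varepsilon^3}{2}\,\mathbb E\int_{[0,1]^3}D^3F(p(t))[z_i,z_A,z_B]\,dt. \tag{6}$$

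Client $i$ stands between two given other clients with probability $1/3$. Thus, for fixed numbers $c_{jk}=c_{kj}$,

$$\mathbb E\sum_{j\in A,\ k\in B}c_{jk}=\frac13\sum_{\substack{j<k\\ j,k\ne i}}c_{jk}. \tag{7}$$

The integrand in (6) has absolute value at most $La_i\sum_{j\in A,\,k\in B}a_ja_k$, so (7) gives (3). As $\varepsilon\to0$, continuity of $D^3F$ makes the same integrand converge uniformly to $\sum_{j\in A,\,k\in B}D^3F(\theta)[z_i,z_j,z_k]$, so (7) gives (4).

Finally, $g(S)/\varepsilon\to DF(\theta)[z_i]$ for every $S\not\ni i$. Hence $\|\phi(v_\varepsilon)\|_1/\varepsilon\to\sum_j|DF(\theta)[z_j]|$. When this limit is positive, (3) makes the relative error $O(\varepsilon^2)$. □

### A.2 The lower bound

*Proof of Theorem 2.* In $\mathbb R^n$, take $\theta=0$ and

$$F(x)=x_1+\dots+x_n+x_1x_3^2+x_2x_3x_4 .$$

Let the weighted updates be the standard basis vectors $(e_1,e_2,e_3,\dots,e_n)$ in the first profile and $(e_2,e_1,e_3,\dots,e_n)$ in the second. In each, set $U_i=z_i/q_i$. The two aggregates agree, and $DF(0)[z_i]=1$ throughout. The first profile induces

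$$v_\varepsilon(S)=\varepsilon|S|+\varepsilon^3\,\mathbf 1\big[\{1,3\}\subseteq S\big]+\varepsilon^3\,\mathbf 1\big[\{2,3,4\}\subseteq S\big],$$

and $w_\varepsilon$ is this game with clients 1 and 2 exchanged. Both games are positive and 3-additive. By (2), in $v_\varepsilon$ we have

$$s_1=s_2=\varepsilon,\qquad m_1=m_2=\varepsilon+\varepsilon^3,\qquad \phi_1-\phi_2=\frac{\varepsilon^3}{2}-\frac{\varepsilon^3}{3}=\frac{\varepsilon^3}{6}.$$

The exchange therefore preserves the augmented observation and moves two Shapley coordinates by $\varepsilon^3/6$ each. The estimate $Y$ has the same distribution under both profiles, so

$$\mathbb E\|Y-\phi(v_\varepsilon)\|_1+\mathbb E\|Y-\phi(w_\varepsilon)\|_1\ge\|\phi(v_\varepsilon)-\phi(w_\varepsilon)\|_1=\frac{\varepsilon^3}{3}.$$

This proves the first inequality. Both Shapley vectors have $\ell_1$ norm $n\varepsilon+2\varepsilon^3\le(n+2)\varepsilon$, which proves the second. □

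### A.3 The Euclidean certificate

*Proof of Corollary 3.* Put $y=z_{\mathcal N}-z_i=z_A+z_B$. By (7),

$$\mathbb E\langle z_A,z_B\rangle=\frac16\Big(\|y\|^2-\sum_{j\ne i}\|z_j\|^2\Big).$$

Since $2\|z_A\|\|z_B\|\le\|z_A\|^2+\|z_B\|^2=\|y\|^2-2\langle z_A,z_B\rangle$, it follows that

$$\mathbb E\big[\|z_A\|\|z_B\|\big]\le\frac13\|y\|^2+\frac16\sum_{j\ne i}a_j^2 .$$

By (6), the absolute error is at most $L\varepsilon^3a_i/2$ times this expectation. □

## B Proof of the Description of Compatible Games

We first construct dividends of one order with a prescribed total at every client.

**Lemma 5** (Systematic sampling; Madow, 1949). *Let $k$ be a positive integer, and suppose $0\le y_i\le W$ for all $i$ and $\sum_iy_i=kW$. Then there are nonnegative weights $d(T)$ on the $k$-element subsets of $\mathcal N$ with total $W$ and with $\sum_{T\ni i}d(T)=y_i$ for all $i$.*

*Proof.* If $W=0$, take all weights zero. Otherwise, cut $[0,kW)$ into consecutive half-open intervals $I_i$ of lengths $y_i$. For $x\in[0,W)$, the points $x,x+W,\dots,x+(k-1)W$ lie in $k$ different intervals, because no interval is longer than $W$. Let $T(x)$ be the set of their indices, and let $d(T)$ be the total length of $\{x:T(x)=T\}$. These weights sum to $W$. The set $\{x:i\in T(x)\}$ is $I_i$ reduced modulo $W$, which has total length $y_i$. □

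*Proof of Theorem 4.* The numbers $P,H$ are the unique solution of $P+H=J$ and $2P+3H=R$.

Consider a positive 3-additive game with the given observation. By (2), its total pair dividend and total triple dividend solve these equations, so they equal $P$ and $H$. In particular, $P$, $H$ and all $s_i$ are nonnegative. Let $t_i$ be the total dividend of the triples containing $i$. The pairs containing $i$ then have total $r_i-t_i$, and

$$0\le t_i\le H,\qquad 0\le r_i-t_i\le P,\qquad \sum_it_i=3H .$$

These conditions are equivalent to (5). Moreover, (2) gives $\phi_i=s_i+(r_i-t_i)/2+t_i/3=\Psi_i-t_i/6$.

Conversely, suppose that all $s_i\ge0$ and that $t$ satisfies (5). Then $\sum_i(r_i-t_i)=R-3H=2P$. Take the $s_i$ as singleton dividends. Obtain pair and triple dividends from Lemma 5 with $(k,W,y)=(2,P,r-t)$ and $(3,H,t)$, respectively. The resulting game is positive and 3-additive, with grand-coalition worth $\sum_is_i+P+H=V$. By (2), it has the prescribed measurements and the Shapley vector $\Psi-t/6$.

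Finally, (5) has a solution exactly when $\ell_i\le u_i$ for all $i$ and $\sum_i\ell_i\le3H\le\sum_iu_i$, because the coordinate sum takes every intermediate value on the segment from $\ell$ to $u$. □

## C Relation to the Original Proofs

Table 1 lists what each argument uses, including the earlier results on which the original proofs depend.

Table 1: Steps in the two proofs of the optimal cubic rate.

| Claim | Source paper | This paper |
|---|---|---|
| Bound (3) | Multilinear extension; beta integral; trapezoidal remainder by two integrations by parts; second derivative of the multilinear expectation; integral form of a third difference | Reversal; integral form of a third difference; the probability $1/3$ |
| Leading term (4) | Separate Taylor expansion; dividends of the quadratic and cubic Taylor games; the interaction error formula of its Prop. 13 | Let $\varepsilon\to0$ in the same integral |
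| Indistinguishable games | Dividends on all coalitions of size at most three; a four-coalition perturbation checked client by client | One pair and one triple |
| Common utility and aggregate | Two cubic polynomials that agree on the diagonal, glued in $\mathbb R^{2n}$ and evaluated on a specially designed second profile | Exchange $e_1$ and $e_2$ |
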